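# FINITE-SAMPLE MIN–MAX BIAS OF SCALE ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bias of the logarithm of a scale estimate is studied for samples of $n$ positive observations, of which $m<n/2$ are arbitrary outliers independent of the others. The logarithm of a good observation is assumed to have a smooth, positive, log-concave density of known shape, with maximum $f^*$ and zero-free characteristic function. The exponential and positive normal models qualify. Over all estimates with finite maximal mean absolute error, the min-max bias lies between two absolute multiples of $m/(nf^*)$, and for one outlier it is exactly $1/(2nf^*)$. It therefore stays bounded up to the breakdown point, although the asymptotic min-max bias tends to infinity there. At a fixed fraction of outliers, any limiting gain over the asymptotic bound requires a variance growing exponentially in $n$. We also settle a problem left open by Martin and Zamar: at the normal model, a jump function is min-max among monotone median-centered M-estimates of scale for every contamination fraction below $1/2$.

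## 1. INTRODUCTION

Since Huber (1964), the bias in min-max bias theory has been an asymptotic quantity. One first lets the sample size tend to infinity, and then optimizes the limiting functional over an $\varepsilon$-contamination neighborhood. Martin and Zamar (1986, 1989) carried out this program for M-estimates of scale of positive random variables, and found that a scaled order statistic is optimal. They later treated general centering (Martin and Zamar, 1993). He and Simpson (1993) extended Huber's two-point argument to a lower bound for all functionals; see also Donoho and Liu (1988). For the exponential and normal scale models this bound tends to infinity as $\varepsilon\to1/2$.

In Section 4 of their 1986 report, Martin and Zamar ask how relevant such a theory is to finite samples. They answer provisionally, by treating asymptotic bias and variance as valid for finite $n$, and call for more exact work. Finite-sample optimality results for bias have generally restricted the estimates. David and Ghosh (1985) showed that, for certain symmetric distributions and one outlier, the median is the least biased of a class of L-estimates. Iverson et al. (2026) obtained a lower bound of order $m/n$ for a related sensitivity of estimates of a normal mean, assuming a mean squared error of optimal order.

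Here we optimize first and let $n$ grow afterwards. Let $B_{n,m}$ be the min-max value of $|E\log\hat s-\log s|$ when $m$ of $n$ observations are outliers. Under the assumptions of Section 2.1 we prove that

$$\frac{3}{32}\,\frac{m}{nf^*}\le B_{n,m}\le 2000\,\frac{m}{nf^*},\qquad 1\le m<n/2. \tag{1.1}$$

*Thus the explosion of the min-max bias near the breakdown point is absent from the finite-sample problem, and optimization does not commute with passage to the limit.* In the other direction, we show that $B_{n,m}\ge(1-o(1))\,m/\{2(n-m)f^*\}$. For moderate contamination this leaves little room for improving on Martin and Zamar's estimate in large samples, however much variance is allowed.

Section 2 proves these bounds and solves the one-outlier problem exactly. Section 3 gives numerical values. Section 4 shows that beating the asymptotic bound costs exponential variance, so the estimate behind the upper bound is not a practical proposal. Section 5, which is independent of the others, returns to the asymptotic problem with a nuisance location. It proves the optimality of jump functions for all $\varepsilon<.5$, which the 1986 report verified numerically for $\varepsilon=.05,.10,\dots,.35$ and left open in general. The main proofs are in the text, and two auxiliary ones are in Section 6.

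## 2. THE FINITE-SAMPLE SCALE PROBLEM

### 2.1 The Model and the Asymptotic Benchmark

Put $Y_i=\log X_i$, $\theta=\log s$, $T=\log\hat s$ and $N=n-m$, where $1\le m<n/2$. Of the $Y_i$, $N$ have the form $\theta+Z_i$, with the $Z_i$ independent with known density $f$ and distribution function $F$. The other $m$ take arbitrary fixed values $x\in\mathbf R^m$ at unknown positions. The maximal bias of $T$ is

$$B(T)=\sup|ET-\theta|,$$

the supremum being over $\theta$, $x$ and the positions. By averaging, this covers random outliers independent of the good observations, and hence also fewer than $m$ outliers. We define $B_{n,m}=\inf B(T)$ over all estimates, equivariant or not, for which

$$\sup E|T-\theta|<\infty . \tag{2.1}$$

No bound is placed on the value of (2.1).

We use two assumptions.

**(F1)** $f$ is positive, log-concave and twice continuously differentiable, with $\|f''\|_1<\infty$.

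**(F2)** The characteristic function of $f$ has no real zero.

Log-concavity of $f$ is the monotone likelihood ratio condition in Lemma 2.3 of Martin and Zamar (1986). Write $f^*=\max f$. Since $J=f\circ F^{-1}$ is concave and nonnegative,

$$J(v)\ge f^*\min(v,1-v). \tag{2.2}$$

For $0<\varepsilon<1/2$ let $\eta=\varepsilon/(1-\varepsilon)$ and

$$B_\infty(\varepsilon)=\tfrac12\min_v\{F^{-1}(v+\eta)-F^{-1}(v)\}.$$

This is the asymptotic min-max bias over all functionals. The $\varepsilon$-neighborhoods of two translates of $F$ at distance $2B_\infty(\varepsilon)$ intersect, which is the two-point bound, and a suitably shifted quantile attains it. Since $f>0$, $B_\infty(\varepsilon)\to\infty$ as $\varepsilon\to1/2$.

**Lemma 2.1:** Assume (F1), and let $B^\circ_{n,m}$ be the least maximal bias of an estimate $Y_{(r)}-c$, that is, of a scaled order statistic. Then:

(i) $B^\circ_{n,m}\le4m/(nf^*)$ if $m\le n/4$;

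(ii) $B^\circ_{n,m}\le(1+o(1))\,m/(2nf^*)$ if $m/n\to0$;

(iii) $\limsup B^\circ_{n,m}\le B_\infty(\varepsilon)$ if $m/n\to\varepsilon\in(0,1/2)$.

### 2.2 Lower Bounds for All Estimates

The two-point argument produces two sample distributions which are close in total variation. Without control of the variance this says nothing about their expectations. We use instead an exact differential identity along a continuum of parameter values.

**Theorem 2.1:** Assume (F1). Let $\lambda>0$, and let $K$ be binomial with parameters $n$ and $\lambda/(1+\lambda)$. Then

$$B_{n,m}\ge\frac{\lambda}{2f^*}\cdot\frac{P(K<m)}{P(K<m)+mP(K=m)} . \tag{2.3}$$

Also,

$$B_{n,m}\ge\frac{m}{2(N+1)f^*+m(m-1)\|f''\|_1/(2f^*)} . \tag{2.4}$$

**Proof:** Averaging over permutations does not increase the maximal bias, so take $T$ symmetric and put $B=B(T)$. Write $f_t(y)=f(y-t)$ and $\langle p\rangle=\int Tp$. Products and powers of densities denote symmetrized tensor products, and a dot denotes $\partial/\partial t$. For every integrable $q$ on $\mathbf R^m$,

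$$\Big|\langle f_t^Nq\rangle-t\int q\Big|\le B\|q\|_1 . \tag{2.5}$$

The products differentiated below are pointwise absolutely continuous in $t$ and contain at least $N+1$ factors $f_t$. Each term of the derivative therefore retains $N$ such factors, and its other factors have bounded $L^1$ norms. By (2.1) and Fubini's theorem, $\langle p_d-p_0\rangle=\int_0^d\langle\dot p_t\rangle\,dt$ for any such product $p_t$.

To prove (2.3), let $d=\lambda/f^*$ and $g=\sup_{0\le t\le d}f_t$. By unimodality $\int g=1+\lambda$. Thus for $0\le t\le d$ the function $h_t=g-f_t$ is nonnegative with integral $\lambda$. Set

$$p_t=(1+\lambda)^{-n}\sum_{j=0}^{m-1}\binom nj f_t^{\,n-j}h_t^{\,j}. \tag{2.6}$$

Its integral is $P(K<m)$, so (2.5) gives

$$\langle p_d-p_0\rangle\ge P(K<m)(d-2B). \tag{2.7}$$

Since $\dot h_t=-\dot f_t$, the derivative of (2.6) telescopes:

$$\dot p_t=(1+\lambda)^{-n}\,m\binom nm f_t^Nh_t^{m-1}\dot f_t .$$

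Now $\int\dot f_t=0$ and $\|\dot f_t\|_1=2f^*$. Hence (2.5) gives $|\langle\dot p_t\rangle|\le2Bf^*mP(K=m)/\lambda$. The left side of (2.7) is therefore at most $2BmP(K=m)$, which proves (2.3).

To prove (2.4), write $\dot f_t=f^*(a_t^+-a_t^-)$, where $a_t^\pm$ are the probability densities proportional to the positive and negative parts of $\dot f_t$. Let

$$q_t=\sum_{j=0}^{m-1}(a_t^+)^j(a_t^-)^{m-1-j},\qquad v(t)=\langle f_t^{N+1}q_t\rangle .$$

Then $|v(t)-mt|\le mB$ for all $t$, and almost everywhere

$$\dot v(t)=(N+1)f^*\big\langle f_t^N\{(a_t^+)^m-(a_t^-)^m\}\big\rangle+\langle f_t^{N+1}\dot q_t\rangle .$$

We have $\int\dot q_t=0$ and $\|\dot q_t\|_1\le\binom m2(\|\dot a_t^+\|_1+\|\dot a_t^-\|_1)\le\binom m2\|f''\|_1/f^*$. By (2.5), $|\dot v|$ is at most $B$ times the denominator in (2.4). Since $v(t)/t\to m$ as $t\to\infty$, (2.4) follows. □

**Corollary 2.1:** Under (F1), $B_{n,m}\ge3m/(32nf^*)$. Moreover, as $n\to\infty$, uniformly in $1\le m<n/2$,

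$$B_{n,m}\ge(1-o(1))\,\frac{m}{2(n-m)f^*}. \tag{2.8}$$

*REMARK 2.1:* No argument using only finitely many values $\theta_1,\dots,\theta_k$ can give a positive lower bound. The $f_{\theta_i}$ are linearly independent, so there are bounded $g_j$ with $\int g_jf_{\theta_i}=\delta_{ij}$. Let $\mathrm{Maj}(u_1,\dots,u_n)$ be the polynomial, affine in each argument, which gives the probability of more than $n/2$ successes in independent trials with success probabilities $u_i$. Whatever its other arguments, it equals 1 if $N$ arguments are 1, and 0 if $N$ arguments are 0. Hence $\sum_j\theta_j\,\mathrm{Maj}(g_j(Y_1),\dots,g_j(Y_n))$ is exactly unbiased at every $\theta_i$, for all outlier values.

### 2.3 Estimates with Prescribed Bias

For a symmetric, translation equivariant $T$, the bias is determined by the function $b(x)=ET(x,Z_1,\dots,Z_N)$, and $B(T)=\|b\|_\infty$. We show that one linear equation suffices for a band-limited function to be such a bias function.

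Let $\mathcal B_k$ be the space of bounded continuous functions on $\mathbf R^k$ with compact spectrum, the spectrum being the support of the Fourier transform. These spaces are closed under products, differentiation and linear substitutions. If $g\in\mathcal B_k$ and $\partial_1g$ both vanish on $\{x_1=0\}$, then

$$g(x)/x_1^2=\int_0^1(1-u)\,\partial_1^2g(ux_1,x_2,\dots,x_k)\,du\in\mathcal B_k. \tag{2.9}$$

Let $(Cg)(x)=Eg(x+Z)$, where $Z$ has independent coordinates with density $f$. The characteristic function $\varphi$ of $f$ is smooth, and by (F2) $1/\varphi$ agrees on any compact interval with the Fourier transform of a Schwartz function. So $C$ is a bijection of $\mathcal B_k$. Its inverse does not enlarge the spectrum, and commutes with translations and permutations. This is the familiar band-limited deconvolution (see Stefanski and Carroll, 1990).

We also use auxiliary noise $\xi$, independent of $Z$, whose independent coordinates have density

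$$\kappa(y)=\frac{96}{\pi}\Big(\frac{\sin(y/4)}{y}\Big)^4 .$$

The spectrum of $\kappa$ is $[-1,1]$. Below, $(x,0)$ denotes $x\in\mathbf R^m$ followed by $N$ zeros. Adding a scalar to a vector means adding it to each coordinate.

**Lemma 2.2:** Assume (F1) and (F2). Let $\beta\in\mathcal B_m$ be symmetric and satisfy

$$\sum_{i=1}^m\partial_i\beta(x)+N\partial_m\beta(x)=1\qquad\text{whenever }x_m=0. \tag{2.10}$$

Then some symmetric equivariant $T$, differing from the sample median by a bounded function, has bias function $C^{-1}\beta$.

**Proof:** Let $\tau$ be symmetric and continuously differentiable on $\mathbf R^n$. At a point $(x,0)$ with $x_m=0$, its last $N+1$ partial derivatives coincide. Hence, for the function $x\mapsto\tau(x,0)$,

$$\text{the left side of (2.10) equals }\sum_{i=1}^n\partial_i\tau(x,0). \tag{2.11}$$

This sum is 1 if $\tau$ is translation equivariant, and 0 if $\tau$ is translation invariant.

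Let $T_0(y)=E\,\mathrm{med}(y+\xi)$, which is within $E\max|\xi_i|$ of the median. The median lies between the extremes of any $N$ coordinates. So the bias function $b_0$ of $T_0$ is a bounded function convolved with $\kappa$ in each variable, and $b_0\in\mathcal B_m$. By (2.11), $Cb_0(x)=ET_0((x,0)+Z)$ satisfies (2.10). Thus $\rho=\beta-Cb_0$ satisfies the homogeneous form of (2.10).

It suffices to find a symmetric, translation invariant $\tau\in\mathcal B_n$ with $\tau(x,0)=\rho(x)$. For then $T=T_0+C^{-1}\tau$ has bias function $b_0+C^{-1}\rho=C^{-1}\beta$.

We build $\tau$ by successive subtractions from $\rho$. By (2.11), each preserves the homogeneous equation. First subtract the constant $\rho(0)$. Now suppose that $1\le k\le m$ and that $\rho$ vanishes at all points with fewer than $k$ nonzero coordinates. Put $\rho_k(x_1,\dots,x_k)=\rho(x_1,\dots,x_k,0,\dots,0)$. On $\{x_k=0\}$ we have $\rho_k=0$, and so $\partial_i\rho_k=0$ for $i<k$. There the homogeneous equation reduces, by symmetry, to $(n-k+1)\partial_k\rho_k=0$. Thus $\rho_k$ has a double zero on each coordinate hyperplane.

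For a function $g$ of one variable with a double zero at the origin, define

$$(\Lambda g)(u,v;c)=g(u-v)\,\frac{\sin^2(v-c)}{(v-c)^2}-\frac12\sin^2(u-v)\,\frac{g(2c-u-v)}{(2c-u-v)^2}.$$

This is invariant under a common translation of $u,v,c$, and direct substitution gives

$$(\Lambda g)(u,u;c)=0,\qquad(\Lambda g)(x,0;0)+(\Lambda g)(0,x;0)=g(x). \tag{2.12}$$

Apply $\Lambda$ to each variable of $\rho_k$, with separate pairs $(u_i,v_i)$ and a common $c$. By (2.9), the result is a translation invariant $\sigma\in\mathcal B_{2k+1}$. Since $2k+1\le n$, we may sum $\sigma$ over all ordered choices of $2k+1$ distinct coordinates of $y\in\mathbf R^n$. Call the sum $\tilde\sigma(y)$.

Evaluate it at $y=(x_1,\dots,x_k,0,\dots,0)$. By the first identity in (2.12), a term vanishes unless each pair uses one of the first $k$ coordinates. In the remaining terms each pair uses exactly one of them, and $c=0$. By the second identity and the symmetry of $\rho_k$,

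$$\tilde\sigma(y)=\frac{k!\,(n-k)!}{(n-2k-1)!}\,\rho_k(x_1,\dots,x_k).$$

Subtracting the appropriate multiple of $\tilde\sigma(x,0)$ makes $\rho$ vanish at all points with at most $k$ nonzero coordinates. After step $k=m$ nothing remains. □

### 2.4 Bounded Bias up to the Breakdown Point

If $\theta$ were known roughly, one could report the left end of the cluster of data containing it. A cluster cannot be long, so the error would be bounded. Also, with overwhelming probability the answer does not change under a small change of the rough value. We use this to correct the rule so that its expectation satisfies (2.10) exactly. Lemma 2.2 then supplies a true estimate with the same bias.

**Theorem 2.2:** Assume (F1) and (F2). For every $1\le m<n/2$ there is a symmetric equivariant $T$, differing from the sample median by a bounded function, with

$$B(T)\le500/f^*.$$

**Proof:** By an affine change of $Y$, assume that $f$ has median 0 and $f^*=4$. Then (2.2) gives $P(|Z_1|>y)\le e^{-4y}$, and so $E|Z_1|\le1/4$.

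If $g\in\mathcal B_1$ has spectrum in $[-2,2]$, Bernstein's inequality $\|g'\|_\infty\le2\|g\|_\infty$ gives $\|Cg-g\|_\infty\le\frac12\|g\|_\infty$. Applying this in each variable, we get

$$\|C^{-1}g\|_\infty\le2^m\|g\|_\infty\quad\text{for }g\in\mathcal B_m\text{ with spectrum in }[-2,2]^m. \tag{2.13}$$

Also,

$$P(|Z_1+\xi_1|>13.5)\le P(|Z_1|>1.5)+P(|\xi_1|>12)\le e^{-6}+\frac1{27\pi}<\frac1{64}. \tag{2.14}$$

For $y\in\mathbf R^n$, let $S(y)$ be the set of real numbers within distance 17 of at least $n/4$ of the coordinates of $y$. Its Lebesgue measure is at most $34n/(n/4)=136$. Put

$$U_r(y)=\sup\{u\le r:u\notin S(y)\}.$$

Then $r-136\le U_r\le r$. Moreover $U_r$ is symmetric in $y$ and nondecreasing in $r$, and $U_{r+c}(y+c)=U_r(y)+c$. Define

$$\tau_r(y)=EU_r(y+Z+\xi),\qquad D_r=\tau_{r+1}-\tau_r .$$

For each $r$ these are bounded functions with spectrum in $[-1,1]^n$. They are jointly smooth in $(r,y)$, because $\tau_r(y)=r+\tau_0(y-r)$.

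Always $0\le U_{r+1}-U_r\le137$, and the difference is zero when $[r,r+1]\subset S$. If more than $N/2>n/4$ of the last $N$ coordinates of $Z+\xi$ have modulus at most 13.5, then $S((x,0)+Z+\xi)\supset[-\pi,\pi]$. By (2.14) this fails with probability at most $2^N64^{-N/2}=4^{-N}$. Hence

$$0\le D_r(x,0)\le137\cdot4^{-N},\qquad-\pi\le r\le0,\quad x\in\mathbf R^m. \tag{2.15}$$

With Maj as in Remark 2.1, let $R(y)=\mathrm{Maj}(\cos^2(y_1/2),\dots,\cos^2(y_n/2))$. Then $0\le R\le1$, the spectrum of $R$ lies in $[-1,1]^n$, and

$$R(x,0)=1,\qquad R((x,0)+\pi)=0. \tag{2.16}$$

Set

$$\Gamma(t,y)=\int_t^{t+1}\tau_r(y)\,dr-\int_{t-\pi}^tR(y-r)D_r(y)\,dr .$$

This is symmetric in $y$ and satisfies $\Gamma(t+c,y+c)=\Gamma(t,y)+c$, so that $\partial_t\Gamma+\sum_i\partial_{y_i}\Gamma=1$. On the other hand,

$$\partial_t\Gamma(0,y)=D_0(y)-R(y)D_0(y)+R(y+\pi)D_{-\pi}(y),$$

which vanishes at $y=(x,0)$ by (2.16). By (2.11), the symmetric function $\beta(x)=\Gamma(0,(x,0))\in\mathcal B_m$ satisfies (2.10). Lemma 2.2 gives an estimate with bias function $C^{-1}\beta$.

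The first integral in $\Gamma$ contributes to $C^{-1}\beta(x)$ the amount

$$\int_0^1EU_r\big((x,Z_1,\dots,Z_N)+\xi\big)\,dr\in[-136,1].$$

By (2.13) and (2.15), the second contributes at most $2^m\cdot137\pi\cdot4^{-N}\le137\pi/8<54$ in modulus, since $N\ge m+1\ge2$. After adding 67.5 to the estimate, its maximal bias is less than $68.5+54<125=500/f^*$. □

### 2.5 The Min-Max Bias

**Theorem 2.3:** Assume (F1) and (F2). Then:

(i) the bounds (1.1) hold;

(ii) $B_{n,1}=1/(2nf^*)$ for every $n\ge3$;

(iii) $B_{n,m}\sim m/(2nf^*)$ whenever $m/n\to0$;

(iv) if $m/n\to\varepsilon\in(0,1/2)$, then

$$\frac{\varepsilon}{2(1-\varepsilon)f^*}\le\liminf B_{n,m}\le\limsup B_{n,m}\le\min\Big\{B_\infty(\varepsilon),\frac{500}{f^*}\Big\}.$$

**Proof:** For (i), use Corollary 2.1 together with Lemma 2.1(i) if $m\le n/4$, and Theorem 2.2 otherwise. Parts (iii) and (iv) follow from (2.8), Lemma 2.1 and Theorem 2.2.

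The lower bound in (ii) is (2.4). For the upper bound, let $y_0$ be a mode of $f$, let $\delta>0$, and let $f^{(\delta)}$ be the density of $Z_1+\delta\xi_1$. Put

$$b(x)=\frac{E\,\mathrm{sign}(x+\delta\xi_1-y_0)}{2nf^{(\delta)}(y_0)}\in\mathcal B_1 .$$

Then $n(Cb)'(0)=1$, which is (2.10) for $m=1$. By Lemma 2.2, $b$ is the bias function of an estimate. Finally, $\|b\|_\infty\to1/(2nf^*)$ as $\delta\to0$. □

*REMARK 2.2:* For $m\ge n/2$ no estimate has finite maximal bias. A sample with $\lceil n/2\rceil$ observations from $f$ and the rest from $f_d$ is then admissible for both $\theta=0$ and $\theta=d$, and $d$ is arbitrary. So the min-max bias jumps from at most $500/f^*$ directly to infinity.

*REMARK 2.3:* We do not determine the limit in (iv). The constant 500 is crude, and it separates $B_{n,m}$ from $B_\infty(\varepsilon)$ only for $\varepsilon$ extremely close to $1/2$. The upper bounds of Theorem 2.2 and of (ii) depend on the outliers being independent of the good observations.

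## 3. EXPONENTIAL AND POSITIVE NORMAL MODELS

For exponential observations, $f(y)=\exp(y-e^y)$ and $f^*=1/e$. For positive normal observations, $f(y)=\sqrt{2/\pi}\exp(y-e^{2y}/2)$ and $f^*=\sqrt{2/(\pi e)}$. Both satisfy (F1). In terms of Euler's gamma function, their characteristic functions are $\Gamma(1+iu)$ and $2^{iu/2}\Gamma((1+iu)/2)/\sqrt\pi$, so both satisfy (F2). Hence, for all $n\ge3$,

$$B_{n,1}=\frac{e}{2n}\quad\text{(exponential)},\qquad B_{n,1}=\frac1n\sqrt{\frac{\pi e}{8}}\quad\text{(positive normal)}.$$

In very small samples the gain over order statistics is appreciable. For the exponential model with $n=3$ and $m=1$, the best scaled median has maximal bias $\frac12E|Z_1-Z_2|=\log2=.693$, whereas $B_{3,1}=.453$.

Table 1 concerns large exponential samples. Here $B_\infty(\varepsilon)=\frac12\log r$, where $r>1$ solves $(1-1/r)\,r^{-1/(r-1)}=\eta$. The last column is from Table 1a of Martin and Zamar (1986).

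**Table 1. Large-Sample Bias on the Logarithmic Scale, Exponential Model**

| $\varepsilon$ | Lower bound $e\eta/2$ | $B_\infty(\varepsilon)$ | Min-max M-estimate |
|---|---|---|---|
| .10 | .151 | .152 | .159 |
| .20 | .340 | .347 | .359 |
| .30 | .582 | .620 | .632 |
| .40 | .906 | 1.078 | 1.080 |
| .45 | 1.112 | 1.523 | 1.530 |

At the first three levels, no sequence of estimates satisfying (2.1) can reduce the limiting bias of the min-max M-estimate by more than 8%. As $\varepsilon\to1/2$, the possible reduction is by an unbounded factor.

The standard normal density also satisfies (F1) and (F2). The results of Section 2 therefore apply to Huber's normal location problem with known variance as well.

## 4. THE VARIANCE NEEDED TO BEAT THE ASYMPTOTIC BOUND

Let $V(T)$ be the supremum of the variance of $T$ over $\theta$ and the outliers. It is finite for the estimates constructed above. So if such estimates are averaged over many independent samples, each with at most $m$ outliers, only the bias remains in the limit.

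For a single sample the variance cannot be ignored. That bias reduction can force a large variance is known in other settings (Doss and Sethuraman, 1989; Derumigny and Schmidt-Hieber, 2023). Here the usual change-of-measure argument gives the following.

**Theorem 4.1:** Assume (F1), and let $m/n\to\varepsilon\in(0,1/2)$. If $\limsup B(T_n)<B_\infty(\varepsilon)$, then $V(T_n)\ge e^{cn}$ for some $c>0$ and all large $n$.

**Proof:** Choose $d$ with $2\limsup B(T_n)<d<2B_\infty(\varepsilon)$, and let $g=\max(f,f_d)$. Since $f_d/f$ is monotone,

$$\lambda=\int g-1=\max_y\{F(y)-F(y-d)\}<\eta .$$

Define $K$, $p_0$ and $p_d$ as in Theorem 2.1 and (2.6), using this $g$ and $\lambda$. Because $\lambda/(1+\lambda)<\varepsilon$, the probability $\delta_n=P(K\ge m)$ is exponentially small.

By the binomial theorem, $p_0$ and $p_d$ both lie below the probability density $(1+\lambda)^{-n}g^n$. So $\|p_d-p_0\|_1\le2\delta_n$. Using (2.7), the Cauchy–Schwarz inequality and $|p_d-p_0|\le p_0+p_d$, we obtain

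$$(1-\delta_n)\{d-2B(T_n)\}\le(2\delta_n)^{1/2}\big[2V(T_n)+2\{B(T_n)+d\}^2\big]^{1/2}.$$

The left side is bounded away from zero for large $n$, and the result follows. □

Thus $B_\infty(\varepsilon)$ remains a valid limiting lower bound for all estimates with subexponential variance. Theorem 2.2 shows that some such restriction is necessary.

## 5. JUMP FUNCTIONS WITH A NUISANCE LOCATION PARAMETER

We now take up the asymptotic problem of Section 5 of Martin and Zamar (1986). Let $X$ be standard normal and $0<\varepsilon<1/2$. Their class $\mathbf C$ consists of the nondecreasing $\chi$ on $[0,\infty)$ with finitely many discontinuities, $\chi(0)=0$, $\sup\chi=1$ and $b=E\chi(|X|)\in(\varepsilon,1-\varepsilon)$. The M-estimate is applied to absolute deviations from the median, whose maximal bias is $\mu=\Phi^{-1}(1/\{2(1-\varepsilon)\})$. By their Theorem 5.1, its largest and smallest values $s^\pm(\chi)$ over the neighborhood solve

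$$E\chi\Big(\frac{|X-\mu|}{s^+}\Big)=\frac{b-\varepsilon}{1-\varepsilon},\qquad E\chi\Big(\frac{|X|}{s^-}\Big)=\frac b{1-\varepsilon}. \tag{5.1}$$

Their optimality proof for the jump functions $\chi_a=1_{(a,\infty)}$ requires a certain density ratio to be monotone, and this fails at $\varepsilon=.4$. Unimodality of the ratio turns out to be enough, provided that $b$ is allowed to change.

**Theorem 5.1:** For every $\varepsilon\in(0,1/2)$ and $\chi\in\mathbf C$, there is a jump function $\chi_a\in\mathbf C$ with $s^+(\chi_a)=s^+(\chi)$ and $s^-(\chi_a)\ge s^-(\chi)$. Hence, for any loss which is nonincreasing in $s^-$, a jump function which is optimal among jump functions is optimal in $\mathbf C$.

**Proof:** Let $G_\mu(a)=P(|X-\mu|\le a)$ and $G=G_0$. Almost everywhere, $\chi$ equals the distribution function of some nonnegative random variable $\alpha$. Put $W=G(\alpha)$ and $\bar w=EW=1-b$. Write $s=s^+(\chi)$ and $t=s^-(\chi)$. From (5.1) and $G_\mu\le G$ we have $t<1<s$. For $w=G(a)$ define

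$$A(w)=(1-\varepsilon)G_\mu(sa)-w,\qquad L(w)=w-\varepsilon-(1-\varepsilon)G(ta).$$

These extend continuously to $[0,1]$, with $A(0)=0$, $A(1)=-\varepsilon$ and $L(1)=0$. Equations (5.1) say that $EA(W)=EL(W)=0$.

We have

$$A'(w)+1=(1-\varepsilon)\,s\,e^{-\mu^2/2}\,e^{-(s^2-1)a^2/2}\cosh(s\mu a).$$

The logarithmic derivative of the right side with respect to $a$ is $s\mu\tanh(s\mu a)-(s^2-1)a$. This is concave on $[0,\infty)$, zero at the origin, and eventually negative. So, for some $w_c\in[0,1)$, $A$ is convex on $[0,w_c]$ and strictly concave on $[w_c,1]$.

Let $w^*<1$ be the largest zero of $A$. We claim that $\bar w\le w^*$. If $A\le0$ everywhere, then $A(W)=0$ almost surely and the claim is clear.

Otherwise $A$ has a positive maximum at a point of $[w_c,w^*)$, so $c=-A'(w^*)>0$. The tangent bound $A(w)\le c(w^*-w)$ holds on $[w_c,1]$ by concavity. It also holds at $0$, and therefore on $[0,w_c]$ by convexity. Taking expectations gives $0\le c(w^*-\bar w)$, as claimed.

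Let $a^*=G^{-1}(w^*)$. Then $\varepsilon<\bar w\le w^*=(1-\varepsilon)G_\mu(sa^*)<1-\varepsilon$. So $\chi_{a^*}\in\mathbf C$ and $s^+(\chi_{a^*})=s$.

Finally, $L'(w)=1-(1-\varepsilon)\,t\,e^{(1-t^2)a^2/2}$ is decreasing, so $L$ is concave. Jensen's inequality gives $L(\bar w)\ge0$. Since $L(1)=0$ and $\bar w\le w^*<1$, we get $L(w^*)\ge0$. By (5.1) this says $G(ta^*)\le G(s^-(\chi_{a^*})\,a^*)$, that is, $s^-(\chi_{a^*})\ge t$. □

## 6. PROOFS OF AUXILIARY RESULTS

### Proof of Lemma 2.1

Let $Z_{(j)}$ be the order statistics of the $N$ good errors, and let $m<r\le N$. Then $Z_{(r-m)}\le Y_{(r)}-\theta\le Z_{(r)}$. Taking $c$ midway between the expectations of these bounds gives

$$2B^\circ_{n,m}\le\sum_{j=r-m}^{r-1}e_j,\qquad e_j=E(Z_{(j+1)}-Z_{(j)}).$$

With $V_j$ distributed as Beta$(j+1,N-j+1)$,

$$e_j=\binom Nj\int F^j(1-F)^{N-j}\,dy=\frac1{N+1}\,E\frac1{J(V_j)} .$$

By (2.2), $f^*/J(v)\le1/v+1/(1-v)$, and so $f^*e_j\le1/j+1/(N-j)$. If $m\le n/4$ and $r=\lceil n/2\rceil$, both $j$ and $N-j$ are at least $n/4$ throughout the sum. This proves (i).

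The same bound on $1/J$ gives uniform integrability. Hence $(N+1)e_j-1/J(j/N)\to0$, uniformly for $j/N$ in compact subsets of $(0,1)$. For (ii), let $r/N\to F(y_0)$, where $y_0$ is a mode. For (iii), let $(r-m)/N\to v$, where $v$ attains the minimum defining $B_\infty(\varepsilon)$. The sum then tends to $\int_v^{v+\eta}du/J(u)=2B_\infty(\varepsilon)$. □

### Proof of Corollary 2.1

Take $\lambda=m/(4n)$ in (2.3). Markov's inequality gives $P(K<m)\ge3/4$. Also $mP(K=m)\le m(m/4)^m/m!$. This last expression equals $1/4$ at $m=1$, and its successive ratios are $(1+1/m)^{m+1}/4\le1$. So the second factor in (2.3) is at least $3/4$, which proves the first assertion.

For (2.8), by passing to subsequences it suffices to treat fixed $m$ and $m\to\infty$. For fixed $m$ use (2.4). If $m\to\infty$, take $\lambda=cm/N$ with $0<c<1$ fixed. Since $m<N$,

$$\frac{EK}{m}=\frac{c(N+m)}{N+cm}\le\frac{2c}{1+c}<1 .$$

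Chernoff's bound gives $mP(K\ge m)\to0$. So (2.3) yields $B_{n,m}\ge(c-o(1))\,m/(2Nf^*)$. Now let $c\uparrow1$. □

## References

David, H.A. and Ghosh, J.K. (1985). "The effect of an outlier on L-estimators of location in symmetric distributions." *Biometrika* **72**, 216–218.

Derumigny, A. and Schmidt-Hieber, J. (2023). "On lower bounds for the bias-variance trade-off." *Ann. Statist.* **51**, 1510–1533.

Donoho, D.L. and Liu, R.C. (1988). "The 'automatic' robustness of minimum distance functionals." *Ann. Statist.* **16**, 552–586.

Doss, H. and Sethuraman, J. (1989). "The price of bias reduction when there is no unbiased estimate." *Ann. Statist.* **17**, 440–442.

He, X. and Simpson, D.G. (1993). "Lower bounds for contamination bias: Globally minimax versus locally linear estimation." *Ann. Statist.* **21**, 314–337.

Huber, P.J. (1964). "Robust estimation of a location parameter." *Ann. Math. Statist.* **35**, 73–101.

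Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). "Robust statistical estimators with bounded empirical sensitivity." arXiv:2605.21860.

Martin, R.D. and Zamar, R.H. (1986). "Min-max bias robust M-estimates of scale." Technical Report 72, Dept. of Statistics, University of Washington.

Martin, R.D. and Zamar, R.H. (1989). "Asymptotically min-max bias robust M-estimates of scale for positive random variables." *J. Amer. Statist. Assoc.* **84**, 494–501.

Martin, R.D. and Zamar, R.H. (1993). "Bias robust estimation of scale." *Ann. Statist.* **21**, 991–1017.

Stefanski, L.A. and Carroll, R.J. (1990). "Deconvoluting kernel density estimators." *Statistics* **21**, 169–184.
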